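# Falling through the sum rule: a Neural Tangent Kernel analysis of finite-time blow-up in normalised PDF fits

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-network fits of parton distribution functions (PDFs) impose sum rules by dividing by integrals of the network output. Valence PDFs are then Cauchy distributed at initialisation, and we ask whether training gives the replica ensemble a mean and a variance. We study gradient flow on the $\chi^2$ of data linear in the PDFs, without penalty terms, for a valence observable that the data do not determine.

For one sum rule and a frozen, positive-definite neural tangent kernel (NTK), we prove a dichotomy. If a certain off-diagonal flavour block of the NTK vanishes, the moments are finite exactly below order $m+1$, where $m$ counts the constrained valence modes. Otherwise, for almost every dataset, the observable diverges in finite time with positive probability while the $\chi^2$ stays near its minimum. The surviving replicas then have no mean at any finite training time, however large $m$ is.

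The second alternative also holds for fully trained $\tanh$ networks of any depth with all four sum rules. This requires a wide enough last hidden layer and a measurement that sees one of $T_3,T_8,T_{15}$ but not the valence. Finally, take $k$ sum rules, independent initial flavours, data that separate the normalised flavours, and non-degenerate flavour mixing. As the initial output tends to zero, a fraction at least $1-2^{-k}$ of the replicas reaches a vanishing denominator.

## 1 Introduction

In the NNPDF methodology [1], the central value and the uncertainty of a PDF are the mean and the standard deviation of an ensemble of trained networks. Interpreting these numbers requires knowing what training does to the ensemble it starts from.

Chiefa, Del Debbio and Kenway [2,3] address this problem with the NTK. In Ref. [3] they integrate the gradient flow of a multi-flavour fit with a frozen kernel, and isolate the share of the error band that comes from the initial condition. They set the normalisation factors of the sum rules to one, and leave their restoration open.

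These factors change the statistics of the ensemble. A normalised valence distribution is the ratio $3\hat V/\int\hat V$. For fixed hidden weights and Gaussian output weights, it is a ratio of centred Gaussians, which has no mean. One may expect training to repair this, since the loss generically diverges when the denominator vanishes. We therefore ask: **with the sum rules restored, does the trained ensemble have a mean and a variance?**

### Our contribution

The barrier in the loss has an opening, where the denominator vanishes together with every measured component of the numerator. The opening has codimension $m+1$, yet it can attract an open set of initial conditions in finite time. The unmeasured components then diverge without affecting the $\chi^2$. The driving force is the fit of the *other* flavours, transmitted by the off-diagonal blocks of the NTK.

We prove three results, all for unpenalised losses and linear data.

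- **Theorem 1** treats one sum rule and a frozen, positive-definite kernel. Without the relevant flavour mixing, each constrained mode adds one finite moment. With any amount of it, and for almost all data, the flow can blow up and the survivors have no mean.
- **Theorem 2** proves the same failure for fully trained $\tanh$ networks with all four sum rules, under a width condition and a mild condition on the data. Gradient descent with learning rate $\eta$ reaches values of order at least $\eta^{-1/2}$, with probability bounded away from zero.
- **Theorem 3** shows that collapse is typical when the initial output is small, the data separate the normalised flavours, and the mixing is non-degenerate.

### Related works

The frozen-kernel approximation goes back to Refs. [4,5]. Its applications to PDFs in Refs. [2,6] concern the triplet, which carries no normalisation factor. Ref. [7] studies the replica method for non-linear predictions through the minima of the loss, whereas the effect found here belongs to the trajectory.

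Gradient flow conserves the norm of scale-invariant parameters [8,9], and we use the same Euler identity. Weight decay shrinks that norm and can destabilise gradient descent [10,11]. The collapse below needs no weight decay and takes a finite time.

The elimination of stiff directions is the idea of singular perturbation theory [12]. Here the small parameter is itself a dynamical variable that reaches zero, so we work with energy estimates instead. We know of no earlier analysis of the NTK dynamics with the normalisation factors included.

Section 2 sets up the model, and Section 3 describes the mechanism. Section 4 contains the results on moments, and Section 5 treats small initial outputs. Section 6 concludes. The longer proofs are in Appendices A–D.

## 2 Methodological and theoretical framework

### 2.1 Model and methodology

We fix a finite grid of distinct points $x_\alpha\in(0,1)$, which carries both the FK tables and the quadrature of the sum rules. It may be arbitrarily fine. The un-normalised flavours $\hat f_i$ are vectors on this grid that depend smoothly on the parameters $\theta$. The fitted PDFs are

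$$
f_i=\frac{\hat f_i}{s_i}\quad(i=V,V_3,V_8),\qquad f_g=(1-\mu)\frac{\hat f_g}{s_g},\qquad f_i=\hat f_i\quad(i=\Sigma,T_3,T_8,T_{15}). \tag{1}
$$

For the valence flavours, $s_i$ is the integral of $\hat f_i$ divided by its required value. The momentum integrals of $\hat f_g$ and $\hat f_\Sigma$ are $s_g$ and $\mu$. All of these are non-zero linear functionals. We also consider models in which only some of the factors are present.

**Loss.** Let $Y$ be the data and $C_Y>0$ their covariance. The PDFs obeying the sum rules form an affine space, on which the $\chi^2$ attains a minimum. Replacing $Y$ by the best-fit prediction changes the $\chi^2$ by a constant. After this replacement we write

$$
\mathcal L=\tfrac12(\chi^2-\chi^2_{\min})=\tfrac12|r|^2,\qquad r=C_Y^{-1/2}\big((\mathrm{FK})f-Y\big).
$$

**Generic data.** Fix $f^0$ obeying the sum rules. The best fit closest to $f^0$ is an affine function of $Y$, and equals $f^0$ when $Y=(\mathrm{FK})f^0$. This gives the following fact.

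> **(G)** Take finitely many affine functions on the sum-rule space, none identically zero. For almost every $Y$ there is a best fit $\bar f$ at which none of them vanishes.

**Gradient flow.** The flow $\dot\theta=-\nabla\mathcal L$ exists up to a maximal time $t_c\le\infty$. For $t<t_c$,

$$
\int_0^t|\dot\theta|^2\,dt'\le\mathcal L_0,\qquad \int_0^t|\dot\theta|\,dt'\le\sqrt{t\,\mathcal L_0}. \tag{2}
$$

If $t_c<\infty$, the parameters therefore converge to a point where a denominator vanishes. We call this a *collapse*.

**Visible functionals.** The rows of $\mathrm{FK}^i$, together with the sum-rule integral of flavour $i$ if there is one, span the *visible* functionals of that flavour. We denote the dimension of this span by $d_i$. The loss depends on $\hat f$ only through visible functionals.

We single out one valence flavour, call it $V$, and set $m=d_V-1$ and $s=s_V$. An *unconstrained observable* is

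$$
O=o(f_V)=o(\hat f_V)/s,
$$

where the linear functional $o$ is not visible. A typical example is the value of the PDF at a point outside the reach of the data.

### 2.2 The loss near a vanishing denominator

Complete $s$ to a basis $u=(s,v)\in\mathbb R\times\mathbb R^m$ of the visible functionals of $\hat f_V$. Then

$$
r=A\,\frac vs+b,
$$

where $A$ is a constant injective matrix and $b$ depends only on the other flavours. We choose $v$ so that $A^TA=1$. With

$$
w=v+sA^Tb,\qquad \rho=(1-AA^T)\,b,
$$

the loss becomes

$$
\mathcal L=\frac{|w|^2}{2s^2}+\frac{|\rho|^2}{2}. \tag{3}
$$

The functions $w,s,\rho$ are smooth across $s=0$, as long as the other denominators do not vanish. The vector $\rho$ is the part of the residual that $V$ cannot affect. It takes values in the orthogonal complement $\mathcal E$ of $\operatorname{Im}A$ within the linear space of residuals of PDFs obeying the sum rules.

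We write $du$, $d\rho$, and so on for Jacobians with respect to $\theta$. Two blocks of the NTK will matter:

$$
\Theta_{uu}=du\,du^T,\qquad \Theta_{\rho u}=d\rho\,du^T .
$$

The second involves only kernel entries between $V$ and the other flavours.

## 3 A geometric picture of the collapse

For small $s$, the first term of eq. (3) confines the flow to a narrow valley around $w=0$. On the floor of the valley this term vanishes, whatever the value of $s$. The motion along the floor is driven by $\rho$, and can carry $s$ to zero.

Let $\Pi$ be the orthogonal projector onto $\ker dw$. The motion along the floor has $\dot s\approx-\kappa\cdot\rho$, where

$$
\kappa=d\rho\,\Pi\,\nabla s .
$$

We call $\theta_*$ a *best-fit pole* if $u=0$ and $\rho=0$ there, and the other denominators are non-zero. At such a point $\bar z=-A^Tb$ is a best-fit value of $v/s$, and $dw=dv-\bar z\,ds$. Put $\bar u=(1,\bar z)$. If $du$ is onto, then

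$$
\kappa(\theta_*)=\frac{\Theta_{\rho u}\Theta_{uu}^{-1}\bar u}{\bar u^T\Theta_{uu}^{-1}\bar u}. \tag{4}
$$

Indeed, $\Pi\nabla s=du^Tc$ for some vector $c$. Since $dw$ annihilates it, $\Theta_{uu}c=|\Pi\nabla s|^2\bar u$. Combining this with $|\Pi\nabla s|^2=c^T\Theta_{uu}c$ gives eq. (4).

**Example.** Take a frozen kernel, no data on $V$, and one datum on $T_3$. Then $\dot\rho=-h\rho$ and $\dot s=-\kappa\rho$, with constants $h>0$ and $\kappa$. Hence

$$
s_t=s_0-\kappa\rho_0\,(1-e^{-ht})/h .
$$

Fitting $T_3$ drags the valence integral along, and takes it to zero for an open set of initial conditions when $\kappa\ne0$. The next proposition shows that adding data on $V$ does not prevent this.

**Proposition 1.** *Let $\theta_*$ be a best-fit pole with the following properties.*

- *(H1) $o(\hat f_V)\neq0$ at $\theta_*$.*
- *(H2) The initial parameters have a positive continuous density on an affine subspace $\mathcal S$ through $\theta_*$. The differential of $(w,s,\rho)|_{\mathcal S}$ at $\theta_*$ maps onto $\mathbb R^m\times\mathbb R\times\mathcal E$.*
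- *(H3) $\kappa(\theta_*)\ne0$.*

*Then for all $t,\delta>0$ there is $c>0$ such that the following hold.*

**(a) Blow-up.** *With probability at least $c$, we have $t_c\le t$ and $\mathcal L<\delta$ on $[0,t_c)$, and $(t_c-t')\,O_{t'}$ has a finite non-zero limit as $t'\uparrow t_c$.*

**(b) No mean.** *For all $X\ge1$,*

$$
\mathbb P\big(t_c>t,\ \mathcal L_t<\delta,\ |O_t|>X\big)\ge c/X .
$$

**(c) Finite learning rate.** *For all small enough $\eta$, with probability at least $c$, gradient descent reaches within $t/\eta$ epochs an iterate with $\mathcal L<\delta$ and $|O|\ge c\,\eta^{-1/2}$.*

**(d) Weak extra data.** *Fix a quadratic polynomial $\mathcal L'$ in $f$, on which $c$ may also depend. For all small enough $\lambda>0$, with probability at least $c$, the flow of $\mathcal L+\lambda\mathcal L'$ reaches by time $t$ a point with $\mathcal L+\lambda\mathcal L'<\delta$ and $|O|\ge c\,\lambda^{-1/3}$.*

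The proof is in Appendix A. The subspace $\mathcal S$ accommodates biases that are initialised to zero.

The scale in (c) is where the curvature of the valley, of order $s^{-2}$, meets the stability bound of gradient descent discussed in Ref. [3]. Part (d) shows that large excursions persist when the observable is weakly constrained rather than exactly free.

## 4 The NTK analysis of a fit with sum rules

### 4.1 The frozen kernel

We first freeze the NTK of the un-normalised model to a matrix $\hat\Theta>0$, which amounts to setting $\hat f=\hat\Theta^{1/2}\theta$. The normalisation is still treated exactly. The initial condition $\hat f_0$ is any centred non-degenerate Gaussian vector.

**Theorem 1.** *In the frozen model with only $V$ normalised, let $O$ be an unconstrained observable.*

1. *If $\Theta_{\rho u}=0$, then for every $Y$ the flow almost surely exists for all times. For every $t>0$ and $p>0$, the moment $\mathbb E|O_t|^p$ is finite if and only if $p<m+1$.*
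2. *If $\Theta_{\rho u}\ne0$, then for almost every $Y$ conclusions (a)–(d) of Proposition 1 hold.*

*Proof.* Part 1 is proved in Appendix B.

For part 2, the affine map $\bar z\mapsto\Theta_{\rho u}\Theta_{uu}^{-1}(1,\bar z)$ is not identically zero. By (G), for almost every $Y$ it is non-zero at some best fit $\bar f$. Choose $\theta_*$ so that the other flavours equal those of $\bar f$, while $u=0$ and $o(\hat f_V)=1$. This gives (H1). Condition (H2) holds because $\hat\Theta$ is invertible, and (H3) follows from eq. (4). ∎

Part 1 includes every kernel that is diagonal in flavour, such as the infinite-width kernel of Ref. [4]. Two constrained modes then suffice for a finite variance. If some combination of the data sees another flavour but not $V$, an arbitrarily small off-diagonal perturbation removes even the mean.

### 4.2 The fully trained network

We now let the kernel evolve. Let $\hat f_{i\alpha}=\pi_{i\alpha}\mathrm{NN}_i(x_\alpha)$, with fixed positive preprocessing factors $\pi_{i\alpha}$. The network is fully connected, with inputs $(x,\log x)$, one or more $\tanh$ layers, and a linear output layer.

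All weights and biases are trained. The initial weights are independent non-degenerate Gaussians, and the initial biases vanish. All four factors in eq. (1) are present.

**Theorem 2.** *Suppose that the last hidden layer has $n\ge\max_i d_i+3$ nodes. Suppose also that some linear combination of the data is independent of $V$ but depends on one of $T_3,T_8,T_{15}$. Then, for every unconstrained observable $O$ and almost every $Y$, conclusions (a)–(d) of Proposition 1 hold.*

The proof, in Appendix C, constructs a suitable best-fit pole.

A measurement of the neutral-current structure function $F_2$ satisfies the condition on the data. FK tables supported on 50 points have $d_i\le51$, so the width condition holds for the $[500,500,8]$ network of Ref. [3]. We do not claim it for the baseline $[25,20,8]$ network with the full dataset.

By (b), a cut on the $\chi^2$ does not restore the mean. The largest of $N_{\rm rep}$ accepted replicas is at least of order $N_{\rm rep}$ in probability. Their standard deviation therefore grows at least like $\sqrt{N_{\rm rep}}$.

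### 4.3 Separate networks

The sharing of parameters is essential. Suppose that $\hat f_V$ has parameters of its own, and let $R^2=u^T\Theta_{uu}^{-1}u$. Then $\dot u=-\Theta_{uu}\,\partial_u\mathcal L$, and scale invariance gives $u\cdot\partial_u\mathcal L=0$.

Near any point where $du$ is onto, only the variation of $\Theta_{uu}$ changes $R$, so that $|\dot R|\le CR\,|\dot\theta|$. By eq. (2), $R$ cannot vanish there in finite time. A separate network for $V$ thus excludes collapse at every point where $u=0$ and $du$ is onto.

## 5 Dependence on the initialisation

The constant in Proposition 1 comes from initial conditions close to a best fit, and may be very small. We now exhibit a regime in which most replicas collapse.

Consider any smooth parametrisation with $k$ normalised flavours, labelled by $a$. Let $y$ collect a basis of the visible functionals of all flavours. Take

$$
\theta_0=\theta_*+\sigma\,\Xi,\qquad y(\theta_*)=0,\qquad dy(\theta_*)\ \text{onto},
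$$

where $\Xi$ is a centred Gaussian vector. This covers a frozen kernel acting on a narrow initial ensemble, as in Section 5.3 of Ref. [3]. It also covers fully trained networks whose output is cancelled by pairing nodes [13] and then perturbed, provided that $dy$ is onto.

As in Section 2.2, write

$$
r=\sum_aA_a\,\frac{v_a}{s_a}+b ,
$$

with the factor $1-\mu$ absorbed into $v_g$. Now $b$ is an affine function of the flavours that are not normalised. We say that the data *separate* the normalised flavours if $\mathbb A=[A_1\cdots A_k]$ is injective. In that case set

$$
w_a=v_a+s_a(\mathbb A^+b)_a,\qquad p_a=\frac{w_a}{s_a},\qquad \Lambda=\tfrac12\big|(1-\mathbb A\mathbb A^+)b\big|^2 ,
$$

where $\mathbb A^+$ is the pseudo-inverse. Then $\mathcal L=\frac12|\mathbb Ap|^2+\Lambda$. With $\Pi$ the projector onto the common kernel of all the $dw_a$, define the *drifts*

$$
\nu_a=\nabla s_a\cdot\Pi\nabla\Lambda\,\big|_{\theta_*}.
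$$

**Theorem 3.** *Suppose that the data separate the normalised flavours and that all $\nu_a\ne0$. Suppose also that the $k$ variables $ds_a(\Xi)$ are independent and non-degenerate.*

*For almost every $\Xi$ such that $\nu_a\,ds_a(\Xi)>0$ for some $a$, we have $t_c=O(\sigma)$ as $\sigma\to0$. Consequently, for every $t>0$,*

$$
\liminf_{\sigma\to0}\ \mathbb P(t_c\le t)\ \ge\ 1-2^{-k}.
$$

The proof is in Appendix D. With the four sum rules of eq. (1), the bound is $15/16$.

In the frozen model, the condition on the drifts is generic as soon as $d\Lambda\ne0$ at the origin. The functionals $ds_a$, $dw_a$ and $d\Lambda$ are then linearly independent, so their Gram matrix under $\hat\Theta$ can be any positive-definite matrix. Each $\nu_a$ is thus a non-zero rational function of $\hat\Theta$, and vanishes only on a null set of kernels.

## 6 Conclusions and outlook

Whether a normalised fit has a mean depends on the flavour structure of its NTK. For a frozen kernel and one sum rule, we found the exact criterion for generic data. Without mixing, the data supply one moment per constrained mode. With mixing, the flow can blow up at an essentially perfect $\chi^2$, and the survivors have no mean. Sufficiently wide $\tanh$ networks with shared hidden layers are in the second case.

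Two remedies follow. Separate networks remove the mechanism in the sense of Section 4.3. Imposing the sum rules by an affine projection removes the denominators altogether, and keeps the frozen flow linear.

Our results do not imply that any published PDF set is affected. We have not treated adaptive optimisers, gradient clipping, positivity and integrability penalties, or selection on the shape of the replicas. Nor have we estimated the collapse probability at the standard Glorot scale. Monitoring the denominators $s_a$ during an actual fit would measure it directly.

## A The flow near a best-fit pole

We prove Proposition 1. Work in a small ball around $\theta_*$ in which $d(w,s,\rho)$ is onto, and in which $o(\hat f_V)$ and the other denominators stay away from zero. Constants may depend on the model and on $t$, but not on the small parameter $\epsilon$ below.

### A.1 Elimination of the stiff directions

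Put $\xi=w/s^2$. Eq. (3) gives

$$
\nabla\mathcal L=dw^T\xi-s|\xi|^2\,\nabla s+d\rho^T\rho .
$$

Since $d(w,s,\rho)$ is onto, $|\xi|\le C|\nabla\mathcal L|$. Define the smooth functions

$$
\tilde s=s-ds\,dw^T(dw\,dw^T)^{-1}w,\qquad \tilde\rho=\rho-d\rho\,dw^T(dw\,dw^T)^{-1}w .
$$

Their differentials are $ds\,\Pi+O(|w|)$ and $d\rho\,\Pi+O(|w|)$. As $\Pi\,dw^T=0$, the flow satisfies

$$
\begin{aligned}
\dot{\tilde s}&=-\kappa\cdot\rho+O\big(|s||\xi|^2+|w||\dot\theta|\big),\\
\dot{\tilde\rho}&=-H\rho+O\big(|s||\xi|^2+|w||\dot\theta|\big),
\end{aligned} \tag{5}
$$

where $H=d\rho\,\Pi\,d\rho^T$ is positive definite on $\mathcal E$.

### A.2 Collapse

By (H3), $H(\theta_*)$ has a unit eigenvector $e$ with $\kappa(\theta_*)\cdot e>0$. Let $h>0$ be its eigenvalue, and put

$$
\beta(t')=\big(\kappa(\theta_*)\cdot e\big)\,\frac{1-e^{-ht'}}{h},\qquad \bar\beta=\beta(t).
$$

By (H2), we can use $(w,s,\rho)$ and some further variables $\zeta$, vanishing at $\theta_*$, as local coordinates on $\mathcal S$. Consider initial conditions in the box

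$$
|w|\le\epsilon^2,\qquad|\rho-\epsilon e|\le\epsilon^2,\qquad|\zeta|\le\epsilon,\qquad s=\epsilon\alpha,\quad\alpha\in[\bar\beta/4,\,2\bar\beta].
$$

They have $\mathcal L_0\le C\epsilon^2$. By eqs. (2) and (3), up to time $\min(t,t_c)$,

$$
|\theta-\theta_*|\le C\epsilon,\qquad |w|\le C\epsilon s,\qquad\int\big(|\dot\theta|^2+|\xi|^2\big)\,dt'\le C\epsilon^2 . \tag{6}
$$

In particular, the flow stays in the ball and $|w|\le C\epsilon^2$.

The error terms in eq. (5) integrate to $O(\epsilon^2)$. The same is true of the errors made by evaluating $\kappa$ and $H$ at $\theta_*$, and by replacing $\rho$ with $\tilde\rho$. Variation of constants therefore gives

$$
\rho_{t'}=\epsilon\,e^{-ht'}e+O(\epsilon^2),\qquad s_{t'}=\epsilon\big(\alpha-\beta(t')\big)+O(\epsilon^2). \tag{7}
$$

Fix $\epsilon$ small enough that $\mathcal L_0<\delta$, that $\kappa\cdot\rho\ge c\epsilon$ throughout, and that the error in $s$ is below $\epsilon\bar\beta/4$. The denominator cannot change sign along the flow. Hence $\alpha\le\bar\beta/2$ forces $t_c\le t$, while $\alpha\ge3\bar\beta/2$ forces $t_c>t$. The first range has positive probability.

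To obtain the rate, note that $\tilde s=s\,(1+O(\epsilon))$. By eq. (6), the first line of eq. (5) can be written as

$$
\dot{\tilde s}=\psi\,\tilde s-\kappa\cdot\rho,\qquad\int|\psi|\,dt'\le C\epsilon^2 . \tag{8}
$$

Integrating backwards from $t_c$ shows that $\tilde s/(t_c-t')$ tends to the positive value of $\kappa\cdot\rho$ at $t_c$.

The quantity $|w/s|^2=2\mathcal L-|\rho|^2$ has a limit at $t_c$. This limit is zero, since otherwise $|\xi|\ge c/(t_c-t')$ would contradict eq. (6). Hence $s/\tilde s\to1$, and (a) follows from (H1).

### A.3 The tail of the survivors

For a direction $\vartheta$ in parameter space, differentiating eq. (3) twice and completing a square gives

$$
\begin{aligned}
\nabla^2\mathcal L[\vartheta,\vartheta]={}&\frac{\big|dw(\vartheta)-2w\,ds(\vartheta)/s\big|^2}{s^2}-|\xi|^2ds(\vartheta)^2+|d\rho(\vartheta)|^2\\
&+\big(\xi\cdot\nabla^2w-s|\xi|^2\nabla^2s+\rho\cdot\nabla^2\rho\big)[\vartheta,\vartheta].
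\end{aligned}
$$

Thus $\nabla^2\mathcal L\ge-C(1+|\xi|^2)$. By eq. (6) and Gronwall's lemma, the derivative of the time-$t$ flow map is bounded uniformly over the surviving initial conditions in the box, however close they come to the pole.

Fix all initial coordinates except $\alpha$. The set of $\alpha$ with $t_c>t$ is relatively open. Let $(\alpha_*,2\bar\beta]$ be its component containing $2\bar\beta$. Then $\bar\beta/2\le\alpha_*\le3\bar\beta/2$, and the trajectory at $\alpha_*$ collapses by time $t$.

We claim that $s_t(\alpha)\to0$ as $\alpha\downarrow\alpha_*$. Given $\omega>0$, choose a time $t'$ before that collapse with $s_{t'}(\alpha_*)<\omega$. By continuous dependence, $s_{t'}(\alpha)<2\omega$ for nearby $\alpha$. Since $\kappa\cdot\rho>0$, eq. (8) then gives $s_t(\alpha)\le C\omega$, which proves the claim.

The derivative bound now yields

$$
0<s_t(\alpha)\le C(\alpha-\alpha_*).
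$$

For large $X$, we therefore have $|O_t|>X$ on an interval of $\alpha$ of length at least $c/X$, uniformly in the other coordinates. The initial density is bounded below on the box. Fubini's theorem gives (b) for large $X$, and decreasing $c$ extends it to all $X\ge1$.

### A.4 Finite learning rate and weak extra data

In both cases we start from the part of the box with $\alpha\le\bar\beta/2$.

**Proof of (c).** Let $K$ be a large constant, and suppose that an iterate has $s\ge\sqrt{K\eta}$ and $\mathcal L\le\mathcal L_0$. Then $|\nabla\mathcal L|\le C\epsilon/s$, so the next step $\Delta\theta$ has length at most $C\epsilon s/K$.

Along this step, $s$ changes by less than a factor of two and $|w|\le C\epsilon s$. Hence $\|\nabla^2\mathcal L\|\le C/s^2\le1/\eta$, and Taylor's formula gives

$$
\Delta\mathcal L\le-|\Delta\theta|^2/(2\eta).
$$

By induction, eq. (6) holds with sums in place of integrals, up to epoch $\lfloor t/\eta\rfloor$ or the first iterate with $s<\sqrt{K\eta}$. Up to and including that iterate, $s$ remains positive.

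The increments of $\tilde s$ and $\tilde\rho$ obey the Euler discretisation of eq. (5). The additional errors sum to $O(\sum|\Delta\theta|^2)=O(\eta\epsilon^2)$. For $\eta\le\epsilon$, the discrete Gronwall lemma again gives eq. (7).

For small $\eta$, eq. (7) would make $s$ negative at epoch $\lfloor t/\eta\rfloor$. Some iterate up to that epoch therefore has $0<s<\sqrt{K\eta}$ and $\mathcal L<\delta$, which proves (c).

**Proof of (d).** In the ball, $|\mathcal L'|\le Cs^{-2}$ and $|\nabla\mathcal L'|\le Cs^{-3}$. As long as $s^3\ge C\lambda/\epsilon^2$, the extra velocity has size at most $\epsilon^2$, and

$$
\dot{\mathcal L}\le-\tfrac12|\nabla\mathcal L|^2+\tfrac12\epsilon^4 .
$$

Eq. (6) still holds, and eq. (5) acquires an error $O(\epsilon^2)$. So eq. (7) holds as well, and $s^3$ must reach $C\lambda/\epsilon^2$ before time $t$. There $|O|\ge c\lambda^{-1/3}$, while $\mathcal L\le C\epsilon^2$ and $\lambda|\mathcal L'|=O(\lambda^{1/3})$. The total loss is below $\delta$ if $\epsilon$ and then $\lambda$ are small enough. ∎

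## B The frozen kernel without mixing

We prove part 1 of Theorem 1. Write $u=U\theta$, $b=b_0+B\theta$ and $z=v/s$. Then

$$
\nabla\mathcal L=U^T\partial_u\mathcal L+B^Tr,\qquad\partial_v\mathcal L=A^Tr/s,\qquad u\cdot\partial_u\mathcal L=0 .
$$

The matrix $U$ is onto. Its row space meets that of $B$ trivially, because the two involve different flavours and $\hat\Theta>0$. Hence

$$
|\partial_u\mathcal L|+|B^Tr|\le C|\dot\theta| .
$$

### B.1 Global existence

For $R^2=u^T\Theta_{uu}^{-1}u$ we have $R\dot R=-u^T\Theta_{uu}^{-1}UB^Tr$. The hypothesis $\Theta_{\rho u}=0$ says that $UB^T=UB^TAA^T$. Therefore

$$
|\dot R|\le C|A^Tr|\le C|s||\dot\theta| .
$$

Since $R$ is comparable to $|s|\sqrt{1+|z|^2}$,

$$
\Big|\frac{d}{dt}\log R\Big|\le\frac{C\,|\dot\theta|}{\sqrt{1+|z|^2}} . \tag{9}
$$

On bounded time intervals, eqs. (2) and (9) bound $R$ below, and $z=A^T(r-b)$ is bounded. So $s$ stays away from zero and $t_c=\infty$.

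### B.2 Finite moments

Let $N_t=1+\sup_{t'\le t}|\theta_{t'}|$, and let $(\bar z,\bar\theta)$ describe a best fit, so that $r=A(z-\bar z)+B(\theta-\bar\theta)$. Then

$$
2\mathcal L=(v-s\bar z)\cdot\partial_v\mathcal L+(\theta-\bar\theta)\cdot B^Tr\le CN_t|\dot\theta| .
$$

Thus $\dot{\mathcal L}\le-c\mathcal L^2/N_t^2$, which gives $\mathcal L_t\le CN_t^2/t$ regardless of $\mathcal L_0$.

Moreover $\theta\cdot\nabla\mathcal L=B\theta\cdot r$, so $\frac{d}{dt}|\theta|\le C|r|\le CN_t/\sqrt t$. By Gronwall's lemma,

$$
N_t\le C_tN_0,\qquad|z_t|\le C_tN_0 .
$$

We integrate eq. (9) over $[0,t]$ in two parts. Put $\mathcal L_1=C_t'N_0^2\ge1$, with $C_t'$ large.

While $\mathcal L\ge\mathcal L_1$, we have $|z|\ge|r|-|b|\ge\sqrt{\mathcal L/2}$. By Cauchy–Schwarz and $|\dot\theta|^2=-\dot{\mathcal L}$, this part contributes at most $C\sqrt{t\log(1+\mathcal L_0)}$. The rest contributes at most $C\sqrt{t\mathcal L_1}$, by eq. (2). Hence

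$$
|\log(R_t/R_0)|\le C_t\Big(N_0+\sqrt{\log(1+\mathcal L_0)}\Big). \tag{10}
$$

The variable $N_0$ has Gaussian tails. The variable $\mathcal L_0\le C(|z_0|^2+N_0^2)$ has a finite moment of order $1/4$. So the exponential of the right-hand side of eq. (10) has moments of all orders.

Finally, $|O_t|\le C_tN_0^2/R_t$. As $u_0$ is a non-degenerate Gaussian in $\mathbb R^{m+1}$, we have $\mathbb E R_0^{-p}<\infty$ for $p<m+1$. Hölder's inequality shows that $\mathbb E|O_t|^p<\infty$ in the same range.

### B.3 Sharpness

Let $\theta^{\rm vis}$ be the projection of $\theta$ onto the sum of the row spaces of $U$ and $B$. It is itself a solution of the flow, and the orthogonal component is constant. Since $o$ is not visible,

$$
o(\hat f_V)=\zeta+o'(\theta^{\rm vis}),
$$

where $o'$ is linear and $\zeta$ is a non-zero linear functional of the constant component.

For a large fixed $K$ and small $\omega$, the event

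$$
|\theta_0^{\rm vis}|\le1,\qquad|z_0|\le1,\qquad R_0<\omega,\qquad\zeta>K
$$

has probability at least $c\,\omega^{m+1}$. On it, the bounds of Section B.2 applied to $\theta^{\rm vis}$ give $|o(\hat f_V)|\ge1$ and $|s_t|\le C\omega$ at time $t$. Thus $\mathbb P(|O_t|>X)\ge cX^{-(m+1)}$ for large $X$, and the moment of order $m+1$ diverges. ∎

## C A best-fit pole of the $\tanh$ network

We prove Theorem 2 by verifying (H1)–(H3), with $\mathcal S$ the subspace of vanishing biases.

### C.1 The features

In the layers before the last hidden one, if there are any, set the weights on $\log x$ to zero and all other weights to one. Let $\mathbf a_\alpha$ be the input of the last hidden layer at $x_\alpha$, and $\varphi_\alpha$ its first component.

The $\varphi_\alpha$ are positive and distinct, and $\mathbf a_\alpha\cdot\mathbf a_{\alpha'}\ge0$. This also holds with a single hidden layer, where $\mathbf a_\alpha=(x_\alpha,\log x_\alpha)$.

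Let node $l$ of the last hidden layer compute $\tanh(\omega_l\varphi_\alpha)$. As $\omega$ varies, the vectors $\tanh(\omega\varphi_\alpha)$ span all functions on the grid. To see this, differentiate a linear relation with respect to $\omega$ and let $\omega\to\infty$. The term with the smallest $\varphi_\alpha$ and a non-zero coefficient dominates, which is a contradiction.

Any $d$ independent functionals therefore give a non-zero determinant on some $d$ such features. By analyticity this holds for generic values of the $\omega_l$.

Since $n-2\ge\max_id_i+1$, we can choose $\omega_1,\dots,\omega_{n-2}$ so that the output weights of these nodes set all visible functionals of all flavours, together with $o(\hat f_V)$, to arbitrary values.

### C.2 The pole

Let $\bar f$ be a best fit with $\mu(\bar f)\ne1$, to be specified below. Use the first $n-2$ nodes to set $u=0$ and $o(\hat f_V)=1$, with weights independent of $Y$. Use them also to give the other flavours the visible values of $\bar f$.

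Let $j\in\{T_3,T_8,T_{15}\}$ be the flavour in the hypothesis. Give the last two nodes the same incoming weight $\omega$. Set their outgoing weights to $(1,-1)$ for $V$, to $(W,-W)$ for $j$, and to zero for the other flavours. These two nodes cancel in every output, so we obtain a best-fit pole satisfying (H1).

At the pole, varying the output weights of $V$ produces any $(ds,dv)$, and hence any $(ds,dw)$, with $d\rho=0$.

The normalisation of the other flavours acts as the identity on PDFs near $\bar f$ that obey the sum rules. Varying their output weights therefore produces any $d\rho\in\mathcal E$, with $ds=0$ and $dw=0$. This proves (H2).

### C.3 The mixing

By hypothesis there is a vector $q$ with $q^TA=0$ and $\ell=q^TC_Y^{-1/2}\mathrm{FK}^j\ne0$. Write $s=\sum_\alpha S_\alpha\hat f_{V\alpha}$.

The matrix $\Theta_{uu}$ depends on neither $W$ nor $Y$. The contributions of the paired nodes to the gradients in earlier layers cancel, so $W$ enters $d\rho$ only through the incoming weights and biases of the pair. Hence

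$$
q^T\Theta_{\rho u}=\mathbf k_0^T+W\,\mathbf k^T ,
$$

with $\mathbf k$ independent of $Y$. The component of $\mathbf k$ along $s$ is

$$
2\sum_{\alpha,\alpha'}\frac{\ell_\alpha\pi_{j\alpha}\;S_{\alpha'}\pi_{V\alpha'}\;(1+\mathbf a_\alpha\cdot\mathbf a_{\alpha'})}{\cosh^2(\omega\varphi_\alpha)\cosh^2(\omega\varphi_{\alpha'})} .
$$

As $\omega\to\infty$, a single non-zero term dominates. It is the one that minimises $\varphi_\alpha$ on the support of $\ell$ and $\varphi_{\alpha'}$ on the support of $S$. Fix $\omega$ large enough that $\mathbf k\ne0$.

The affine function $\mathbf k^T\Theta_{uu}^{-1}(1,\bar z)$ of the best fit is then not identically zero. By (G), for almost every $Y$ we can choose $\bar f$ so that this function is non-zero and $\mu(\bar f)\ne1$.

By eq. (4), $q\cdot\kappa$ is then a non-constant affine function of $W$. All but one value of $W$ give (H3), and Proposition 1 applies. ∎

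## D Small initial outputs

We prove Theorem 3. Fix $\Xi$ with all $ds_a(\Xi)\ne0$. Constants may depend on $\Xi$, but not on $\sigma$ or $t$.

For small $\sigma$ we have $\mathcal L_0\le C$. By eq. (2), $|\theta_t-\theta_*|\le C(\sigma+\sqrt t)$. Choose $t_0$ small enough that, for $t\le t_0$ and $t<t_c$, the flow stays in a ball where $dy$ and $d(w,s)$ are uniformly onto and $|\mu|<1/2$. Since $\mathbb A$ is injective, $p$ and all the ratios $v_a/s_a$ are bounded there.

### D.1 Size of the output

Let $N^2=y^T(dy\,dy^T)^{-1}y$. Using $\dot y=-dy\,dy^T\,\partial_y\mathcal L$, we find

$$
\frac{d}{dt}N^2=-2\,y\cdot\partial_y\mathcal L+O\big(N^2|\dot\theta|\big).
$$

Rescaling $y$ affects the residual only through $b$ and the factor $1-\mu$. Hence $y\cdot\partial_y\mathcal L=O(N)$. Gronwall's lemma and eq. (2) give

$$
N_t\le C(\sigma+t).
$$

### D.2 Relaxation to the valley

With $\xi_a=(\mathbb A^T\mathbb Ap)_a/s_a$,

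$$
\nabla\mathcal L=\sum_a dw_a^T\xi_a-\sum_a(\xi_a\cdot p_a)\nabla s_a+\nabla\Lambda .
$$

It follows that $|\xi|\le C(1+|\dot\theta|)$ and $|p|\le CN|\xi|$.

Now take $\sigma\le t\le t_0$ with $t<t_c$. Then $\int_0^t|p|^2\,dt'\le Ct^2$. The function $\Lambda$ is smooth in $y$, so it varies by $O(t)$ on $[0,t]$. Since the loss decreases, for $t'\le t$ we have

$$
0\le\mathcal L_{t'}-\mathcal L_t\le C\big(|p_{t'}|^2+t\big),\qquad|p_t|^2\le C\big(|p_{t'}|^2+t\big).
$$

Integrating over $t'$ yields

$$
\int_0^t(\mathcal L_{t'}-\mathcal L_t)\,dt'\le Ct^2,\qquad|p_t|^2\le Ct . \tag{11}
$$

### D.3 Drift of the denominators

Define the vector $\tilde s=(\tilde s_a)$ as in Section A.1, using all the $w_a$. Then

$$
\dot{\tilde s}=-ds\,\Pi\nabla\Lambda+O\big(|\xi||p|+|w||\dot\theta|\big).
$$

The first error term obeys $|\xi||p|\le C(\sigma+t')(1-\dot{\mathcal L})$. Integration by parts and eq. (11) give

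$$
\int_0^t(\sigma+t')(-\dot{\mathcal L})\,dt'=\sigma(\mathcal L_0-\mathcal L_t)+\int_0^t(\mathcal L_{t'}-\mathcal L_t)\,dt'\le C(\sigma+t^2).
$$

The second error term integrates to $O(t^{3/2})$. So does the error made by evaluating $ds\,\Pi\nabla\Lambda$ at $\theta_*$.

Finally, $\tilde s_0=O(\sigma)$, and $|s_t-\tilde s_t|\le CN_t|p_t|=O(t^{3/2})$. Altogether,

$$
|s_a(t)+\nu_at|\le C\big(\sigma+t^{3/2}\big).
$$

Take $t=K\sigma$ with $K$ large and fixed, and let $\sigma$ be small. If the flow exists at that time, each $s_a$ has the sign of $-\nu_a$. But $s_a$ cannot change sign, and it starts with the sign of $ds_a(\Xi)$. Hence $t_c\le K\sigma$ whenever $\nu_a\,ds_a(\Xi)>0$ for some $a$.

The $k$ signs are independent and symmetric, so this event has probability $1-2^{-k}$. Fatou's lemma completes the proof. ∎

## References

[1] R. D. Ball et al. (NNPDF), *The path to proton structure at 1% accuracy*, Eur. Phys. J. C 82 (2022) 428.

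[2] A. Chiefa, L. Del Debbio and R. Kenway, *Quantitative understanding of PDF fits and their uncertainties*, arXiv:2512.24116.

[3] A. Chiefa, L. Del Debbio and R. Kenway, *The proton structure one mode at a time: a Neural Tangent Kernel analysis of a DIS fit*, arXiv:2610.36034.

[4] A. Jacot, F. Gabriel and C. Hongler, *Neural tangent kernel: convergence and generalization in neural networks*, NeurIPS 2018.

[5] J. Lee et al., *Wide neural networks of any depth evolve as linear models under gradient descent*, NeurIPS 2019.

[6] N. Elmer, S. Krippendorf and M. Ubiali, *Faithful uncertainties in ML-based inverse problems: GPs, NNs and NTKs for the triplet PDF*, arXiv:2610.30239.

[7] M. N. Costantini, M. Madigan, L. Mantani and J. M. Moore, *A critical study of the Monte Carlo replica method*, arXiv:2404.10056.

[8] S. Arora, Z. Li and K. Lyu, *Theoretical analysis of auto rate-tuning by batch normalization*, ICLR 2019.

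[9] X. Wu et al., *Implicit regularization and convergence for weight normalization*, NeurIPS 2020.

[10] E. Lobacheva, M. Kodryan, N. Chirkova, A. Malinin and D. Vetrov, *On the periodic behavior of neural network training with batch normalization and weight decay*, NeurIPS 2021.

[11] K. Lyu, Z. Li and S. Arora, *Understanding the generalization benefit of normalization layers: sharpness reduction*, NeurIPS 2022.

[12] N. Fenichel, *Geometric singular perturbation theory for ordinary differential equations*, J. Differential Equations 31 (1979) 53.

[13] L. Chizat, E. Oyallon and F. Bach, *On lazy training in differentiable programming*, NeurIPS 2019.
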